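\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cas}{cas}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A low-degree barrier to denoising Cryo-EM images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
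We ask how many Cryo-electron microscopy images are needed to denoise one more. The molecule is Gaussian white noise in a smooth window, the orientations are uniform and unknown, the resolution is $L$, and each Fourier coefficient has signal-to-noise ratio $s$. For $L^{-2}\log L\ll s\ll1$, the statistical threshold is $L/s$ images. We prove that polynomial estimators need far more. For every fixed $\gamma\in(0,1]$, if $s\le L^{-1-\gamma}$ and there are at most $L^{-\gamma}s^{-3}$ images, then no polynomial of degree at most $L^{\gamma/40}$ improves asymptotically on the output zero. If the frequencies below $r\le L/2$ are missing, $s^{-3}$ can be replaced by $s^{-3}+rs^{-5/2}$. In contrast, for $L^{-1+\gamma}\le s\le1$ a polynomial-time algorithm succeeds with $L^{1+\gamma}/s$ images. Thus the $\mathrm{SNR}^{-3}$ lower bound, known at fixed resolution, survives at high resolution as a low-degree barrier, up to $s\approx1/L$. It follows from a general inequality for Gaussian signals observed through a compact group action of real type and a linear map.
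\end{abstract}

\section{Introduction}

A Cryo-electron microscopy (Cryo-EM) experiment produces many noisy two-dimensional projections of one molecule, each taken at an unknown orientation. The clean images form a three-parameter family in a space of very high dimension. If this family were known, one could remove most of the noise from an image by projecting onto it. Since it is unknown, it has to be learned from the other noisy images.

Fefferman, Gangopadhyay, Lassas, Marty and Narayanan \cite{FGLMN} follow this plan with a convex relaxation. They reduce the dimension by PCA, estimate the support function of the clean images, and project onto their convex hull. Their sample bound is exponential in the inverse accuracy, and their running time is exponential in the reduced dimension. They leave open both the question of lower bounds for denoising and that of a more efficient procedure.

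We show that for Cryo-EM these two questions are linked. Over a wide range of noise levels, the data contain enough information to denoise long before any low-degree polynomial can use it. This happens for a single random molecule, with no heterogeneity and no adversarial choice of signal.

The following heuristic explains the threshold and guides the proof. Let $L$ be the resolution, $s$ the signal-to-noise ratio (SNR) per coefficient, and $N$ the number of images.
\begin{enumerate}
\item \textbf{Pairs of images.} An image has about $L^2$ coefficients. Two images with the same orientation have inner product about $sL^2$, against noise of size $L$. When $s\ll1/L$, such a pair cannot be recognized.
\item \textbf{Second moments.} The spherical harmonics of degree $\ell$ of the molecule become visible to PCA when $Ns^2\gtrsim\ell^2$. The harmonics up to degree $\ell$ contribute energy about $s\ell^2$ to one image. The visible ones therefore contribute about $Ns^3$, which says little about the orientation of that image until $N\approx s^{-3}$.
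\end{enumerate}

Our main contribution is a proof that, at the level of exponents, no low-degree polynomial does better than this heuristic predicts. The difficulty is that for $N\gg s^{-2}$ spectral methods do detect part of the signal, so that a direct cumulant expansion is no longer small. We give the estimator all the low harmonics for free, and prove that they do not help it to find the rest. The argument applies to other compact groups and to any linear measurement.

We now place the result in context. The use of moments in Cryo-EM goes back to Kam \cite{Kam}. For uniform orientations, two moments do not determine the molecule. This forces $N\gtrsim\mathrm{SNR}^{-3}$ when the resolution is fixed and the noise tends to infinity \cite{BBKNPW,PWBRS}. Likelihood methods in that regime are analyzed in \cite{FLSWX}, and constructive recovery from three moments is studied in \cite{BBEKKS}, and without the projection in \cite{LM}. Romanov, Bendory and Ordentlich \cite{RBO} showed for multi-reference alignment that the statistical cost of unknown shifts disappears in high dimension once single observations can be aligned to the true signal. Part (b) of the theorem below is an elementary Cryo-EM analogue of their result.

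Low-degree lower bounds are known for multi-frequency group synchronization \cite{KBK,Li}, where each pair is observed with independent noise, and for Gaussian mixtures with independent centers \cite{EGV}. Those bounds hold below the spectral threshold of the model, whereas ours extends polynomially far above it. We start from the cumulant inequality of Schramm and Wein \cite{SW}, and condition on the latent variables as do Even, Giraud and Verzelen \cite{EGV}. The idea of bounding a graph sum by a product of operator norms is due to Mingo and Speicher \cite{MS}.

Low-degree polynomials approximate many spectral and message-passing methods, and their failure is standard evidence of computational hardness \cite{SW}. It is not a proof that all polynomial-time algorithms fail, and problems are known for which that inference is wrong \cite{BHJK,JV}. Our lower bounds are unconditional statements about polynomials.

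\subsection{Preliminaries}

Let $\chi$ be a fixed smooth, real, radial function supported in $B(0,\frac12)\subset\R^3$, with $\int\chi^2=1$. Let $W$ be white noise on $H=L^2(\R^3)$. The molecule is $\chi W$. This is the Gaussian form of Wilson statistics, the flat spectrum of many randomly placed atoms \cite{Singer}. To keep all quantities real we use the Hartley kernel $\cas=\cos+\sin$, and set
\[
 \varphi_\xi(x)=\chi(x)\cas(\xi\cdot x),\qquad F(\xi)=W(\varphi_\xi).
\]
Then $F$ is a centered Gaussian field with covariance $R(\xi-\xi')$, where $R(\xi)=\int\chi(x)^2\cos(\xi\cdot x)\,dx$ is a radial Schwartz function with $R(0)=1$. In particular,
\begin{equation}\label{eq:basic}
 \E\,(F(\xi)-F(\xi'))^2\le|\xi-\xi'|^2,\qquad \sum_{k\in\Z^2}|R(k)|\le C.
\end{equation}
We identify $\R^2$ with $\R^2\times\{0\}$. The constants $c,C$ depend only on $\chi$ unless we say otherwise. The norm $\|\cdot\|$ of a matrix or tensor is the Hilbert--Schmidt norm.

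Let $L\ge3$ be an integer, $1\le r\le L/2$, $0<s\le1$ and $N\ge1$. Put
\[
 \Lambda=\{k\in\Z^2:r\le|k|\le L\},\qquad n=|\Lambda|\asymp L^2 .
\]
The choice $r=1$ keeps every frequency up to $L$ except $k=0$, whose coefficient does not depend on the orientation. We observe
\begin{equation}\label{eq:model}
 Y_i=X_i+Z_i,\qquad X_i=X(g_i),\qquad X(g)=\sqrt s\,\bigl(F(gk)\bigr)_{k\in\Lambda},\qquad 0\le i\le N.
\end{equation}
Here the $g_i$ are Haar distributed on $SO(3)$, $Z_i\sim\mathcal N(0,I_n)$, and all of $W,g_i,Z_i$ are independent. By the Fourier slice theorem, $X(g)$ lists the coefficients of the X-ray transform of the rotated molecule. So \eqref{eq:model} is the imaging model of \cite{FGLMN}, with a random molecule and with sampling in frequency in place of pixel averages.

The task is to estimate $X_0$ from $Y=(Y_0,\dots,Y_N)$. Let $\MMSE$ be the infimum of $\E\|f(Y)-X_0\|^2$ over all measurable $f$. Let $\MMSE_D$ be the infimum over maps $f$ whose coordinates are polynomials of degree at most $D$. The output zero has error $sn$.

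\medskip
\noindent\textbf{Preview of the Main Result.}
The precise versions of the three statements below are Theorem~\ref{thm:cryo} and Propositions~\ref{prop:stat} and~\ref{prop:alg}. The first is the main result. The other two show that it describes a gap, and where the gap ends.

\medskip
\noindent\textbf{Main Theorem} (informal).
\emph{Consider the model \eqref{eq:model}. Fix $\gamma\in(0,1]$, let $L\to\infty$, and put}
\[
 N_*=s^{-3}+r\,s^{-5/2}.
\]
\begin{enumerate}
\item[(a)] \emph{If $s\le L^{-1-\gamma}$ and $N\le L^{-\gamma}N_*$, then $\MMSE_D=sn-o(1)$ for all $D\le L^{\gamma/40}$.}
\item[(b)] \emph{If $sL^2/\log L\to\infty$ and $Ns/L\to\infty$, then $\MMSE=o(sn)$. If $s\to0$ and $Ns/L\to0$, then $\MMSE=(1-o(1))\,sn$.}
\item[(c)] \emph{If $s\ge L^{-1+\gamma}$ and $N\ge L^{1+\gamma}/s$, then a randomized polynomial-time algorithm has error $o(sn)$.}
\end{enumerate}

For example, at $s=L^{-3/2}$ about $L^{5/2}$ images suffice statistically, but low-degree polynomials need at least about $L^{9/2}$. Just above $s=1/L$, about $L^2$ images suffice in polynomial time. Just below it, low-degree polynomials need at least about $L^3$, and at least about $L^{7/2}$ if $r=L/2$. We do not prove that $N_*$ images suffice for an efficient algorithm.

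\begin{table}[H]
\centering
\caption{Principal notation.}
\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$r,L,\Lambda,n$&Lowest and highest frequency, observed frequencies, their number\\
$s,N,D$&SNR per coefficient, number of auxiliary images, degree\\
$P_\pi,d_\pi$&Isotypic projection and dimension of an irreducible representation $\pi$\\
$\cR,P,Q$&Revealed representations, projection onto them, and $I-P$\\
$K_\pi(g,h),\Sigma_\pi$&Covariance due to $\pi$ between two images, and within one image\\
$\Gamma,|\Gamma|,\|\Gamma\|$&A diagram, its size, and the norm of its tensor\\
$\theta$&The small parameter \eqref{eq:theta}\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm}\label{sec:alg}

We first describe what can be achieved. The proofs of the two propositions in this section are in the appendices.

\subsection{Algorithm $\mathrm{SectorDenoise}(Y_0,\dots,Y_N)$}

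Two central slices that meet at a small angle nearly agree on a sector around their common line. A wide sector is easy to match, but few images share it. A narrow sector is shared by many images, but matching it requires a cleaner target. We therefore average over matching sectors and then narrow the sectors. This is an iterated form of nonlocal means \cite{BCM} and of class averaging \cite{ZS}.

Assume $s\ge L^{-1+\gamma}$, and use exactly $N=\lceil L^{1+\gamma}/s\rceil$ auxiliary images. Put $J=\lceil1/\gamma\rceil$ and $\eta=L^{-\gamma/20}$. For $1\le t\le J$, let $q_t$ be the largest power of two such that
\[
 q_t\le\min\{s^2L^{2+(t-2)\gamma},\,L^{1-\gamma/4}\},\qquad\text{and let}\qquad m_t=\lceil N\eta^3q_t/L^2\rceil .
\]
Let $\Lambda^\circ=\{k\in\Z^2:r+\sqrt L\le|k|\le L-\sqrt L\}$. The \emph{sectors of round $t$} are the $q_t$ subsets of $\Lambda^\circ$ on which $\lfloor q_t\arg(k)/2\pi\rfloor$ is constant. For $S\subset\Lambda^\circ$ write $\langle x,y\rangle_S=|S|^{-1}\sum_{k\in S}x_ky_k$.

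We split the noise in the usual way. For $j\ge1$, draw independent standard Gaussian vectors $Z_{j,1},\dots,Z_{j,2J}$ with average $\bar Z_j$, and put $Y_j^{(a)}=Y_j+\sqrt{2J}\,(Z_{j,a}-\bar Z_j)$. Given $X_j$, these $2J$ copies are independent with law $\mathcal N(X_j,2JI_n)$.

Fix a real Schwartz function $\psi$ on $\R^2$ whose Fourier transform equals $1$ on $B(0,\frac12)$ and vanishes outside $B(0,1)$. Let $\zeta$ range over $L^2$ equally spaced rotations of the plane, and define the rotated images
\[
 V^{(a)}_{j,\zeta}(k)=s^{-1/2}\sum_{k'\in\Lambda}\psi(\zeta k-k')\,Y_j^{(a)}(k'),\qquad k\in\Lambda^\circ .
\]

\begin{algorithm}[H]
\caption{$\mathrm{SectorDenoise}(Y_0,\dots,Y_N)$}
\begin{algorithmic}[1]
\STATE Set $T_0\gets s^{-1/2}Y_0$ on $\Lambda^\circ$.
\FOR{$t=1$ to $J$, and each sector $S$ of round $t$}
\STATE For $1\le j\le N$, choose $\zeta_j$ to maximize the score $\langle T_{t-1},V_{j,\zeta}^{(2t-1)}\rangle_S$.
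\STATE Retain the $m_t$ indices $j$ with the largest maximal scores.
\STATE On $S$, set $T_t\gets$ the average of $V^{(2t)}_{j,\zeta_j}$ over the retained $j$.
\ENDFOR
\STATE Clip the entries of $T_J$ to $[-\log L,\log L]$, and extend by zero to $\Lambda$.
\RETURN $\widehat X=\sqrt s\,T_J$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $\gamma\in(0,1]$, $L^{-1+\gamma}\le s\le1$ and $L\ge L_0(\gamma,\chi)$. With $\lceil L^{1+\gamma}/s\rceil$ auxiliary images, Algorithm~1 uses $L^{O(1)}$ arithmetic operations and satisfies $\E\|\widehat X-X_0\|^2\le L^{-\gamma/11}sn$.
\end{proposition}

\subsection{Extent of noise reduction}

Without a computational constraint, the value $s=1/L$ plays no role.

\begin{proposition}\label{prop:stat}
In the model \eqref{eq:model},
\[
 1-C\Bigl(s+\frac{Ns}{L}\Bigr)\le\frac{\MMSE}{sn}\le C\,\frac{\log L}{sL^2}+C\,\frac{L}{Ns}\log\Bigl(2+\frac{Ns}L\Bigr).
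\]
\end{proposition}

The convex relaxation of \cite{FGLMN} also denoises whenever $sL^2\gg\log L$, provided that the convex hull of $\{X(g)\}$ is known. Indeed, the projection $\widehat x$ of $Y_0$ onto this hull satisfies $\|\widehat x-X_0\|^2\le\langle Z_0,\widehat x-X_0\rangle$. Given $Z_0$, the Gaussian process $\langle Z_0,X(g)\rangle$ has standard deviation at most $C\sqrt s\|Z_0\|$ and canonical metric at most $C\sqrt sL^2\|Z_0\|\|g-h\|$, by \eqref{eq:basic}. Dudley's bound gives $\E\|\widehat x-X_0\|^2\le C\sqrt{sn\log L}$. The difficulty therefore lies in learning the hull.

\section{Estimating cumulants through diagrams}\label{sec:diagrams}

In this section and the next, $G$ is a compact group with Haar probability measure $dg$. It acts on a separable real Hilbert space $H$ by a continuous orthogonal representation $U$. We assume that $U$ is of \emph{real type}, meaning that its irreducible subrepresentations remain irreducible over $\mathbb C$. This always holds for $SO(3)$.

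Let $A:\R^n\to H$ be linear and put $A_g=U_gA$. With $W$ white noise on $H$, the clean observation is $X(g)=(W(A_ge_k))_{k\le n}$. As before, $X_i=X(g_i)$ and $Y_i=X_i+Z_i$ for $0\le i\le N$.

\subsection{The revealed components}

For an irreducible representation $\pi$, let $d_\pi$ be its dimension and $P_\pi$ the projection onto its isotypic component in $H$. Define
\[
 K_\pi(g,h)=A_g^*P_\pi A_h,\qquad\Sigma_\pi=A^*P_\pi A,\qquad\lambda_\pi=\|\Sigma_\pi\|^2/d_\pi^2 .
\]
Fix a degree $D$ and a finite set $\cR$ of irreducible representations that contains the trivial one. Let $\cR_D$ consist of the irreducible representations that occur in tensor products of at most $D+1$ members of $\cR$. Put
\[
 P=\sum_{\pi\in\cR}P_\pi,\qquad Q=I-P,\qquad K(g,h)=A_g^*QA_h .
\]
The bound involves five quantities:
\begin{gather*}
 \beta=\|A^*A\|,\qquad \cE=\sum_{\pi\in\cR}\tr\Sigma_\pi,\qquad\lambda=\sup_{\pi\notin\cR}\lambda_\pi,\\
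 \Omega^2=\sum_{\pi\in\cR_D\setminus\cR}\lambda_\pi\int\|K_\pi(g,\id)\|^2dg,\qquad
 M^2=\sum_{\pi\in\cR}\int\bigl(\tr K_\pi(g,\id)\bigr)^2dg .
\end{gather*}
We combine them into
\begin{equation}\label{eq:theta}
 \theta=\max\bigl\{\beta^2,\ \cE,\ N\lambda,\ (N\Omega M)^{1/2}\bigr\}.
\end{equation}
The first term measures how well two images can be compared. The second is the energy of the revealed components in one image. The third measures how visible the hidden components are to a spectral method, and the last how much the revealed components help to estimate them.

For a function $\phi$ on $G\times G$ with values in a Hilbert space, write
\[
 [\phi]=\sup_{\|z\|=1}\Bigl(\int\langle\phi(y),z\rangle^2dy\Bigr)^{1/2}.
\]
For scalar $\phi$ this is the $L^2$ norm. Let $K'=\sum_{\pi\in\cR_D\setminus\cR}K_\pi$. For $y=(h,h')$ define
\[
 b(y)=QA_hA_{h'}^*Q\in H\otimes H,\qquad
 \omega(y)=\int\langle K'(g,h),K'(g,h')\rangle\,dg,\qquad
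 \mu(y)=\langle PA_h,PA_{h'}\rangle .
\]
Cyclicity of the trace gives
\begin{equation}\label{eq:double}
 \langle K(g,h),K(g',h')\rangle=\langle b(g,g'),b(h,h')\rangle .
\end{equation}

\begin{lemma}\label{lem:schur}
We have $\|b(y)\|\le\beta$, \ $[b]^2\le\lambda$, \ $[\omega]\le\Omega$ and $[\mu]=M$.
\end{lemma}

\begin{proof}
By \eqref{eq:double}, $\|b(y)\|=\|A^*QA\|\le\beta$.

The other claims use two consequences of Schur orthogonality. Matrix coefficients of inequivalent irreducible representations are orthogonal. Also, if $\varrho$ is a multiple of an absolutely irreducible representation of dimension $d$, then $\int\langle z,\varrho(y)z'\rangle^2dy\le\|z\|^2\|z'\|^2/d$.

The group $G\times G$ acts on $P_\pi H\otimes P_{\pi'}H$ as a multiple of an absolutely irreducible representation of dimension $d_\pi d_{\pi'}$. Distinct pairs $(\pi,\pi')$ give inequivalent representations. The function $b$ is the orbit of $QAA^*Q$, and
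\[
 \|P_\pi AA^*P_{\pi'}\|^2=\tr(\Sigma_\pi\Sigma_{\pi'})\le d_\pi d_{\pi'}\sqrt{\lambda_\pi\lambda_{\pi'}} .
\]
Therefore, for $z\in H\otimes H$,
\begin{equation}\label{eq:weak}
 \int\langle z,b(y)\rangle^2dy\le\sum_{\pi,\pi'\notin\cR}\sqrt{\lambda_\pi\lambda_{\pi'}}\,\|P_\pi zP_{\pi'}\|^2 .
\end{equation}
This gives $[b]^2\le\lambda$.

The operator $\bar B=\int A_gA_g^*\,dg$ commutes with $U$, and hence with each $P_\pi$. So $\omega(y)=\langle z,b(y)\rangle$ for $z=\sum_{\pi\in\cR_D\setminus\cR}P_\pi\bar BP_\pi$. Since $\|P_\pi\bar BP_\pi\|^2=\int\|K_\pi(g,\id)\|^2dg$, inequality \eqref{eq:weak} gives $[\omega]\le\Omega$. Finally, $\mu=\sum_{\pi\in\cR}\tr K_\pi$ is an orthogonal sum.
\end{proof}

\subsection{Ordered networks}

A \emph{network} is a finite family of tensors, called nodes, in which every index is contracted with an index of a different node. Its value is a number. Given a linear order on the nodes, regard each node as an operator from the indices that it shares with earlier nodes to those that it shares with later nodes. The value of the network is the composition of these operators, each tensored with an identity. Hence
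\begin{equation}\label{eq:network}
 |\text{value}|\le\prod_{\text{nodes}}\|\text{node}\|_{\mathrm{op}} .
\end{equation}

\begin{lemma}\label{lem:node}
Let $\phi_1,\phi_2,\tau$ be continuous functions on $G\times G$ with values in Hilbert spaces $E_1$, $E_2$ and $E_3\otimes E_4$. As an operator from $E_1\otimes E_3$ to $E_2\otimes E_4$, the tensor $\int\phi_1\otimes\phi_2\otimes\tau\,dy$ has operator norm at most $[\phi_1][\phi_2]\sup_y\|\tau(y)\|$.
\end{lemma}

\begin{proof}
For $z\in E_1\otimes E_3$, let $z(y)\in E_3$ be its contraction with $\phi_1(y)$. Expanding in an orthonormal basis of $E_3$ gives $\int\|z(y)\|^2dy\le[\phi_1]^2\|z\|^2$. Define $z'(y)$ in the same way for $z'\in E_2\otimes E_4$. The bilinear form of the operator is $\int\langle\tau(y),z(y)\otimes z'(y)\rangle\,dy$, and Cauchy--Schwarz finishes the proof.
\end{proof}

We will use the $st$-numbering theorem \cite{LEC}. It states that if $u,t$ are adjacent vertices of a $2$-connected graph, then the vertices can be ordered, with $u$ first and $t$ last, so that every other vertex has both an earlier and a later neighbor. The same statement is trivially true for a graph with two vertices.

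\subsection{The norm of a diagram}

A \emph{diagram} $\Gamma$ is a finite multigraph, with loops allowed, together with a set of \emph{marks} attached to its vertices. Some of the marks are matched in pairs, and the rest are \emph{free}. The size $|\Gamma|$ is the number of edges plus the number of marks. Connectivity always refers to the edges alone.

Assign a group element $g_v$ to each vertex. Form the tensor product of $K(g_u,g_v)\in\R^n\otimes\R^n$ for each edge $uv$ and of $PA_{g_v}\in H\otimes\R^n$ for each mark at $v$. Then contract the two $H$-indices of each matched pair. If $\Gamma$ is connected and has a root $\rho$, let $T_\Gamma(g)$ be the integral of this tensor over all $g_v$ with $v\ne\rho$, taken at $g_\rho=g$.

Since $P$ and $Q$ commute with $U$, the tensor $T_\Gamma(g)$ is obtained from $T_\Gamma(\id)$ by applying $U_g$ to the $H$-index of every free mark. In particular,
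\[
 \|\Gamma\|:=\|T_\Gamma(g)\|
\]
does not depend on $g$. This invariance lets us turn a bound on an average over $g$ into a bound for every $g$, which is what the induction below needs.

\begin{proposition}\label{prop:diagram}
Let $\Gamma$ be a connected rooted diagram with vertex set $V$ and $|\Gamma|\le D+1$. Then
\[
 N^{|V|-1}\|\Gamma\|^2\le\theta^{|\Gamma|}.
\]
\end{proposition}

\begin{proof}
We use induction on $|\Gamma|$. The diagram of size zero has norm $1$. A single mark at the root has squared norm $\cE$, and a single loop has squared norm at most $\beta^2$.

Suppose that $\Gamma$ is the union of two subdiagrams of positive size that share only the root. Undo the matches between them, so that those marks become free, and call the results $\Gamma_1,\Gamma_2$. Then $T_\Gamma(g)$ is a contraction of $T_{\Gamma_1}(g)$ with $T_{\Gamma_2}(g)$. By Cauchy--Schwarz $\|\Gamma\|\le\|\Gamma_1\|\|\Gamma_2\|$, and induction applies. We may therefore assume that $\rho$ has no mark or loop, and that $\Gamma'=\Gamma-\rho$ is nonempty and connected.

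\medskip
\noindent\textbf{1. The root has degree at least two.}
All edges at $\rho$ lie in one block $\mathcal C$ of the graph. This block is $2$-connected or is a bundle of parallel edges. Let it have $e$ edges and $p$ vertices other than $\rho$.

Delete the edges of $\mathcal C$. For $v\in\mathcal C-\rho$, let $\Gamma_v$ be the component of $v$, rooted at $v$. These components are disjoint. Undo all matches between different components. Let $\tau_v(h,h')$ be the contraction of $T_{\Gamma_v}(h)$ with $T_{\Gamma_v}(h')$ along all indices except the $H$-indices of the undone matches. Then $\|\tau_v(h,h')\|\le\|\Gamma_v\|^2$ for all $h,h'$.

Expand $\|T_\Gamma(g)\|^2$ as an integral over two copies of the vertices of $\mathcal C-\rho$, and apply \eqref{eq:double} to each edge of $\mathcal C$. The result is the value of a network with one node
\begin{equation}\label{eq:nodes}
 \int b(y)^{\otimes\deg v}\otimes\tau_v(y)\,dy
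\end{equation}
for each $v\in\mathcal C-\rho$, and one node $b(g,g)$ for each edge at $\rho$. Degrees are taken in $\mathcal C$. The contractions follow the edges of $\mathcal C$ and the undone matches.

Choose an edge $\rho t$, and take an $st$-numbering of $\mathcal C$ from $\rho$ to $t$. Put the node $b(g,g)$ of the chosen edge last, and the other nodes $b(g,g)$ first. Every $v\in\mathcal C-\rho$ now has an edge to an earlier node and an edge to a later node. For $v=t$ this holds because $\deg t\ge2$.

By Lemmas~\ref{lem:schur} and~\ref{lem:node}, the node \eqref{eq:nodes} has operator norm at most $\lambda\beta^{\deg v-2}\|\Gamma_v\|^2$. So \eqref{eq:network} gives
\[
 \|\Gamma\|^2\le\lambda^p\beta^{2(e-p)}\prod_v\|\Gamma_v\|^2 .
\]
Multiply by $N^{|V|-1}=N^p\prod_vN^{|V(\Gamma_v)|-1}$ and use the induction hypothesis. The result is at most $\theta^{e+\sum_v|\Gamma_v|}=\theta^{|\Gamma|}$.

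\medskip
\noindent\textbf{2. The root has a single edge $\rho u$.}
Root $\Gamma'$ at $u$, so that
\[
 T_\Gamma(g)=\int K(g,h)\otimes T_{\Gamma'}(h)\,dh .
\]
If $\Gamma'$ has no free mark, then $T_{\Gamma'}$ is constant. The integral then vanishes, because $\cR$ contains the trivial representation. Otherwise, the coordinates of $T_{\Gamma'}$ are sums of matrix coefficients of representations in $\cR_D$. By Schur orthogonality we may replace $K$ by $K'$ in the integral.

Choose a free mark, and let $t$ be its vertex. Let $\mathcal C$ be the union of those blocks of $\Gamma'$ that contain an edge of a fixed simple path from $u$ to $t$. If $t=u$, let $\mathcal C=\{u\}$. Suppose that $\mathcal C$ has $p$ vertices and $e\ge p-1$ edges. If $t\neq u$, add an auxiliary edge $ut$ and take an $st$-numbering. In the resulting order on $\mathcal C$, every vertex other than $u$ has an earlier neighbor, and every vertex other than $t$ has a later one.

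Remove the chosen mark, and define $\Gamma_v$ and $\tau_v$ for $v\in\mathcal C$ as in Case~1, working in $\Gamma'$. Now expand
\[
 \|\Gamma\|^2=\int\|T_\Gamma(g)\|^2dg .
\]
We obtain a network with the nodes \eqref{eq:nodes}, $v\in\mathcal C$, with two changes. The edge $\rho u$, integrated over $g$, multiplies the integrand at $u$ by $\omega(y)$. The chosen mark multiplies the integrand at $t$ by $\mu(y)$.

Apply Lemma~\ref{lem:node} at each node. Take $\phi_1=\omega$ at $u$ and $\phi_1=b$ elsewhere. Take $\phi_2=\mu$ at $t$ and $\phi_2=b$ elsewhere. This uses $2(p-1)$ of the $2e$ factors $b$, so
\[
 \|\Gamma\|^2\le\Omega M\,\lambda^{p-1}\beta^{2(e-p+1)}\prod_v\|\Gamma_v\|^2 .
\]
Multiply by $N^{|V|-1}$ as before, and use $N\Omega M\le\theta^2$. The result is at most $\theta^{2+e+\sum_v|\Gamma_v|}$. The exponent equals $|\Gamma|$, since the term $2$ counts the edge $\rho u$ and the chosen mark.
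\end{proof}

\section{Main Results}\label{sec:main}

We now combine Proposition~\ref{prop:diagram} with the following inequality.

\begin{theorem}[Schramm and Wein {\cite[Theorem 2.2 and Section 2.5]{SW}}]\label{thm:SW}
Let $Y=X+Z$, where the random vector $X$ has finite moments and $Z$ is an independent standard Gaussian vector. Let $x$ be a coordinate of $X$. Every polynomial $f$ of degree at most $D$ satisfies
\[
 \E(f(Y)-x)^2\ge\E x^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},
\]
where $\kappa_\alpha$ is the joint cumulant of $x$ and of the coordinates of $X$ taken with multiplicities $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:diagrams}, suppose that $\theta\le\frac14(D+1)^{-16}$. Then every polynomial map $f$ of degree at most $D$ satisfies
\[
 \E\|f(Y)-X_0\|^2\ge\E\|X_0\|^2-C\theta,
\]
where $C$ is an absolute constant. The coefficients of $f$ may be arbitrary measurable functions of the restriction $W_\cR$ of $W$ to $PH$.
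\end{theorem}

\begin{proof}
For $\mathbf i=(i_1,\dots,i_{q-1})\in\{0,\dots,N\}^{q-1}$, let $\kappa(\mathbf i)\in(\R^n)^{\otimes q}$ be the joint cumulant tensor of $X_0,X_{i_1},\dots,X_{i_{q-1}}$ conditional on $W_\cR$. Apply Theorem~\ref{thm:SW} conditionally to each coordinate of $X_0$. A multi-index $\alpha$ corresponds to $|\alpha|!/\alpha!$ ordered tuples, so it suffices to show that
\begin{equation}\label{eq:goal}
 \sum_{q=1}^{D+1}\sum_{\mathbf i}\E\|\kappa(\mathbf i)\|^2\le C\theta .
\end{equation}
Fix $\mathbf i$, and let $v$ be the number of its distinct nonzero entries.

\medskip
\noindent\textbf{1. Conditioning on the orientations.}
Given $W_\cR$ and all the $g_i$, the vectors $X_i$ are jointly Gaussian. Their means are $m(g_i)=(W(PA_{g_i}e_k))_k$, and their covariances are $K(g_i,g_j)$.

The law of total cumulance \cite[Lemma 2.3]{EGV} therefore writes $\kappa(\mathbf i)$ as a sum over partitions of the $q$ positions into singletons and pairs. There are at most $q^q$ such partitions. Each term is the joint cumulant, with respect to the orientations, of one factor $m(g_i)$ for each singleton and one factor $K(g_i,g_j)$ for each pair.

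Draw a mark for each singleton and an edge for each pair. This gives a diagram on the $v+1$ vertices $\{0,i_1,\dots,i_{q-1}\}$, of size between $\lceil q/2\rceil$ and $q$. If the diagram is disconnected, the factors split into two independent nonempty groups and the term vanishes.

\medskip
\noindent\textbf{2. Passing from cumulants to moments.}
Each remaining term is a sum over partitions $\mathcal P$ of its factors. The summand is $(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!$ times the tensor product of the expectations of the parts. The absolute values of these coefficients add up to at most $q^q$.

Such a product of expectations is a single expectation for a new diagram, in which each part has its own copy of the vertices. Define the rank of a diagram as its number of vertices minus its number of components. Identifying vertices cannot increase the rank, so the new diagram has rank at least $v$. Its size is unchanged.

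\medskip
\noindent\textbf{3. Averaging over the revealed components.}
Expand the product of the Gaussian factors $m(\cdot)$ by Wick's formula \cite[Chapter 3]{Janson}. This gives one term for each partial matching of the marks, so at most $q^q$ terms. A term with $j$ free marks is a Wick polynomial of degree $j$. Its coefficient tensor $T$ is the tensor of the diagram with that matching, integrated over all vertices, and its expected squared norm is at most $j!\,\|T\|^2$.

Undo the matches between different components, and root each component. By Cauchy--Schwarz and the triangle inequality, $\|T\|$ is at most the product of the norms of the components. Since $N\ge1$ and $\theta\le1$, Proposition~\ref{prop:diagram} gives $\|T\|^2\le N^{-v}\theta^{\lceil q/2\rceil}$.

\medskip
\noindent\textbf{4. Summation.}
The triangle inequality in $L^2$ now yields
\[
 \E\|\kappa(\mathbf i)\|^2\le q^{7q}N^{-v}\theta^{\lceil q/2\rceil}.
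\]
At most $\binom Nv(v+1)^{q-1}\le N^vq^q/v!$ tuples have $v$ distinct nonzero entries. So the inner sum in \eqref{eq:goal} is at most
\[
 3q^{8q}\theta^{\lceil q/2\rceil}\le3(q^{16}\theta)^{\lceil q/2\rceil}\le3q^{16}\theta\cdot4^{1-\lceil q/2\rceil}.
\]
Summing over $q$ proves \eqref{eq:goal}.
\end{proof}

\section{Application to Cryo-Electron Microscopy}\label{sec:cryo}

The model \eqref{eq:model} is the case $G=SO(3)$, $U_gf(x)=f(g^{-1}x)$ and $Ae_k=\sqrt s\,\varphi_k$ for $k\in\Lambda$. The irreducible representations are indexed by the degree $\ell\ge0$ of the spherical harmonics, and $d_\ell=2\ell+1$.

\subsection{The covariance of one harmonic}

Let $p_\ell$ be the Legendre polynomial, $j_\ell$ the spherical Bessel function, and $\hat k=k/|k|$. The plane wave expansion gives
\[
 P_\ell\varphi_\xi(x)=\pm\, d_\ell\,\chi(x)\,j_\ell(|\xi||x|)\,p_\ell(\hat\xi\cdot\hat x),
\]
with a sign that depends only on $\ell$. Hence
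\begin{equation}\label{eq:Kl}
 K_\ell(g,h)_{kk'}=s\,d_\ell\,c_\ell(|k|,|k'|)\,p_\ell(g\hat k\cdot h\hat k'),\qquad
 c_\ell(a,a')=\int\chi(x)^2j_\ell(a|x|)\,j_\ell(a'|x|)\,dx .
\end{equation}

\begin{lemma}\label{lem:cl}
For $a,a'\ge1$ and $\ell\ge0$,
\[
 |c_\ell(a,a')|\le\frac{C}{(a+\ell)(a'+\ell)(1+|a-a'|)^2}.
\]
\end{lemma}

\begin{proof}
Regard $R$ as a function of the radius. Summing the covariances over $\ell$ and using the orthogonality of the $p_\ell$ shows that
\[
 c_\ell(a,a')=\frac12\int_{-1}^1R\bigl(\sqrt{a^2+a'^2-2aa't}\bigr)p_\ell(t)\,dt .
\]
We have $|p_\ell|\le1$ and
\begin{equation}\label{eq:radial}
 \int_{-1}^1\bigl|R\bigl(\sqrt{a^2+a'^2-2aa't}\bigr)\bigr|\,dt\le\frac1{aa'}\int_{|a-a'|}^\infty|R(u)|\,u\,du\le\frac{C}{aa'(1+|a-a'|)^{6}} .
\end{equation}
This proves the lemma when $a,a'\ge\ell$.

Suppose instead that $a<\ell$, the other case being symmetric. The inequalities $|j_\ell|\le1$ and $|j_\ell(t)|\le t^\ell/(2\ell+1)!!\le(et/2\ell)^\ell$ give $|c_\ell|\le(e/4)^\ell$, because $|x|\le\frac12$ on the support of $\chi$. The geometric mean of our two bounds is at most $C(e/4)^{\ell/2}(1+|a-a'|)^{-3}$. This suffices, since $(a+\ell)(a'+\ell)\le4\ell^2(1+|a-a'|)$.
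\end{proof}

\subsection{Norms of the harmonic components}

\begin{lemma}\label{lem:norms}
For every $\ell\ge0$,
\begin{align*}
 \tr\Sigma_\ell&\le Cs\,d_\ell\log L,&
 \lambda_\ell&\le\frac{Cs^2\log L}{d_\ell(r+\ell)},\\
 \int\|K_\ell(g,\id)\|^2dg&\le\frac{Cs^2d_\ell}{r+\ell},&
 \int\bigl(\tr K_\ell(g,\id)\bigr)^2dg&\le Cs^2\log^3L .
\end{align*}
\end{lemma}

\begin{proof}
Write $c_{kk'}=c_\ell(|k|,|k'|)$ and $p_{kk'}=p_\ell(\hat k\cdot\hat k')$. If $z_k$ is the unit zonal harmonic of degree $\ell$ with axis $\hat k$, then $p_\ell(g\hat k\cdot\hat k')=\langle U_gz_k,z_{k'}\rangle$. By \eqref{eq:Kl} and Schur orthogonality, the four quantities equal, in order,
\begin{equation}\label{eq:four}
 sd_\ell\sum_kc_{kk},\qquad
 s^2\sum_{k,k'}c_{kk'}^2p_{kk'}^2,\qquad
 s^2d_\ell\sum_{k,k'}c_{kk'}^2,\qquad
 s^2d_\ell\sum_{k,k'}c_{kk}c_{k'k'}p_{kk'}^2 .
\end{equation}

For an integer $1\le a\le L$, let $\Lambda_a=\{k'\in\Lambda:a\le|k'|<a+1\}$. This ring has at most $C$ points in any arc of angle $1/a$, so $|\Lambda_a|\le Ca$. Bernstein's inequality \cite[Theorem 7.3.3]{Szego} gives $p_\ell(\cos\vartheta)^2\le C/(d_\ell\sin\vartheta)$. Therefore
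\begin{equation}\label{eq:ring}
 \sum_{k'\in\Lambda_a}p_{kk'}^2\le C+C\sum_{i=1}^{2a}\frac{a}{d_\ell\,i}\le\frac{C(a+\ell)\log L}{d_\ell}.
\end{equation}
Put $w_k=(|k|+\ell)^{-1}$. Then
\[
 \sum_{k\in\Lambda}w_k^2\le C\log L,\qquad
 \sum_{k\in\Lambda}w_k^3\le\frac C{r+\ell},\qquad
 \sum_a\frac{1}{(a+\ell)\bigl(1+\bigl||k|-a\bigr|\bigr)^4}\le Cw_k .
\]

We now apply Lemma~\ref{lem:cl} to \eqref{eq:four}, summing over $k'$ one ring at a time. First, $c_{kk}\le Cw_k^2$. Second, \eqref{eq:ring} gives $\sum_{k'}c_{kk'}^2p_{kk'}^2\le Cw_k^3\,d_\ell^{-1}\log L$. Third, $|\Lambda_a|\le Ca$ gives $\sum_{k'}c_{kk'}^2\le Cw_k^3$. Fourth, \eqref{eq:ring} gives $\sum_{k'}c_{k'k'}p_{kk'}^2\le Cd_\ell^{-1}\log^2L$. Summation over $k$ proves the four bounds.
\end{proof}

\subsection{The denoising lower bound for Cryo-EM}

\begin{theorem}\label{thm:cryo}
In the model \eqref{eq:model}, put
\[
 N_*=s^{-3}+r\,s^{-5/2},\qquad\delta=s^2L^2+s+(N/N_*)^{1/2}.
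\]
There is a constant $C$, depending only on $\chi$, such that if $D\ge1$ and $CD^{17}\delta\log L\le1$, then
\[
 \MMSE_D\ge sn-CD\,\delta\log L .
\]
In particular, let $\gamma\in(0,1]$ and $L\ge L_0(\gamma,\chi)$. If $s\le L^{-1-\gamma}$, $N\le L^{-\gamma}N_*$ and $D\le L^{\gamma/40}$, then $\MMSE_D\ge sn-L^{-\gamma/3}$.
\end{theorem}

\begin{proof}
Take $\cR=\{\ell:\ell<\ell_0\}$ for an integer $\ell_0\ge1$. By the Clebsch--Gordan rule, every $\ell\in\cR_D$ is less than $(D+1)\ell_0$. From \eqref{eq:basic} we get $\beta^2=s^2\sum_{k,k'}R(k-k')^2\le Cs^2L^2$. Lemma~\ref{lem:norms} gives
\[
 \cE\le Cs\ell_0^2\log L,\quad
 \lambda\le\frac{Cs^2\log L}{\ell_0(r+\ell_0)},\quad
 \Omega^2\le\frac{CDs^4\ell_0\log L}{(r+\ell_0)^2},\quad
 M^2\le Cs^2\ell_0\log^3L .
\]
The last two bounds combine to give
\[
 N\Omega M\le C\sqrt D\,\log^2L\cdot s\ell_0^2\cdot\frac{Ns^2}{\ell_0(r+\ell_0)} .
\]
Consequently
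\[
 \theta\le CD^{1/4}\log L\cdot\max\Bigl\{s^2L^2,\ s\ell_0^2,\ \frac{Ns^2}{\ell_0(r+\ell_0)}\Bigr\}.
\]

Put $\nu=N/N_*$, which is at most $1$ by hypothesis, and choose $\ell_0=\lceil\nu^{1/4}s^{-1/2}\rceil$. Then $s\ell_0^2\le2\sqrt\nu+2s$, and
\[
 \ell_0(r+\ell_0)\ge\sqrt\nu\,\bigl(rs^{-1/2}+s^{-1}\bigr)=\sqrt\nu\,s^2N_*=\frac{Ns^2}{\sqrt\nu}.
\]
Thus $\theta\le CD\delta\log L$, and Theorem~\ref{thm:main} applies. Under the last set of hypotheses, $\delta\le3L^{-\gamma/2}$ and $D^{17}\le L^{17\gamma/40}$, which gives the final claim.
\end{proof}

\begin{remark}[Transfer functions]
Suppose that before the noise is added, $X_i(k)$ is multiplied by a fixed number $a_i(k)\in[-1,1]$, which may vary with the image. Such data can be simulated as $a_iY_i+(1-a_i^2)^{1/2}Z_i'$ with fresh noise $Z_i'$. Averaging an estimator over the $Z_i'$ increases neither its degree nor its error. So the lower bound for estimating $X_0$ holds for all such contrast transfer functions and envelopes.
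\end{remark}

\begin{remark}[Several molecules]
Suppose that each image shows one of $m=2^p$ independent molecules, chosen uniformly and with its label hidden. Take $G=SO(3)\times\Z_2^p$, where the second factor permutes the molecules regularly. Each $K_\ell$ splits into $m$ components $\pm K_\ell/m$, one for each character. Reveal all components with $\ell<\ell_0$. Then $\beta$ and $\cE$ are unchanged, while $\lambda$, $\Omega^2$ and $M^2$ are divided by $m^2$, $m^3$ and $m$. So Theorem~\ref{thm:cryo} holds with $m^2N_*$ in place of $N_*$.
\end{remark}

\section{Conclusion}

For a Gaussian molecule with a flat spectrum and uniform orientations, two signal levels must be distinguished. Above $s\approx L^{-2}\log L$, about $L/s$ images determine the clean image. Above $s\approx L^{-1}$, nearly the same number suffices in polynomial time. Between these levels, low-degree polynomials need at least about $s^{-3}$ images. The lower bound grows further when the frequencies below $r\gg s^{-1/2}$ are removed, although the statistical threshold stays the same for all $r\le L/2$.

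We have not given an efficient algorithm that matches $N_*$, and the powers of $D$ and $\log L$ in Theorem~\ref{thm:cryo} have not been optimized. The proof uses the uniformity of the orientations in an essential way, and the threshold may be different for other viewing distributions. It would also be interesting to derive the same barrier by a reduction from a standard average-case problem.

\appendix

\section{The statistical sample size}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Write $\mathbf g=(g_0,\dots,g_N)$ and $\mathbf X=(X_0,\dots,X_N)$. Let $\mathbf K$ be the covariance matrix of $\mathbf X$ given $\mathbf g$.

For the lower bound, reveal $\mathbf g$. Then $(X_0,Y)$ is Gaussian, and the covariance of $Y$ is at least $I$. So the variance of $X_0$ explained by $Y$ is at most
\[
 \|\mathrm{Cov}(X_0,Y\mid\mathbf g)\|^2=s^2\sum_{i=0}^N\sum_{k,k'}R(g_0k-g_ik')^2 .
\]
The term $i=0$ is at most $Cs^2L^2$. By \eqref{eq:radial} and $|R|\le1$, each other term has expectation at most $Cs^2\sum_k|k|^{-1}\le Cs^2L$. Division by $sn$ gives the lower bound.

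For the upper bound we use the identity $I(\mathbf X;Y)=\frac12\int_0^1\mathrm{mmse}(t)\,dt$ of \cite{GSV}. Here $\mathrm{mmse}(t)$ is the least error in estimating $\mathbf X$ from $\sqrt t\,\mathbf X+Z$, and it decreases in $t$. By the symmetry between the images, the chain rule, and the independence of $W$ and $\mathbf g$,
\begin{equation}\label{eq:info}
 \tfrac12(N+1)\MMSE\le I(\mathbf X;Y)\le(N+1)\,I(g_0;Y_0\mid W)+I(W;Y\mid\mathbf g).
\end{equation}
Let $\tilde g$ be a nearest point to $g_0$ in an $L^{-2}$-net of $SO(3)$ with at most $CL^6$ points. By \eqref{eq:basic},
\[
 I(g_0;Y_0\mid W)\le\log(CL^6)+\tfrac12\E\|X(g_0)-X(\tilde g)\|^2\le C\log L .
\]

The last term of \eqref{eq:info} equals $\frac12\E\log\det(I+\mathbf K)$. Let $\Pi$ be the projection of $H$ onto the span of the $\varphi_\kappa$ with $\kappa\in\Z^3$ and $|\kappa|\le2L$. Multiply $\cas(\xi\cdot x)$ by a smooth cutoff that equals $1$ on the support of $\chi$, and expand it in a Fourier series on $[-\pi,\pi]^3$. The coefficients decay rapidly away from $\pm\xi$, so $\|(I-\Pi)\varphi_\xi\|^2\le CL^{-2}$ for $|\xi|\le L$.

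Thus $\mathbf K=\mathbf K_1+\mathbf K_2$ with both terms positive semidefinite. The first has rank at most $CL^3$ and trace at most $(N+1)sn$. The second has trace at most $C(N+1)$. By concavity,
\[
 \log\det(I+\mathbf K)\le\log\det(I+\mathbf K_1)+\tr\mathbf K_2\le CL^3\log(2+Ns/L)+C(N+1).
\]
Substitution in \eqref{eq:info} completes the proof.
\end{proof}

\section{Correctness of the algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Here constants may depend on $\gamma$. The bound on the running time is clear, since $N\le L^2+1$. Each estimate below is a Gaussian or binomial tail bound, applied to polynomially many choices of $(t,S,j,\zeta)$. Together they hold with probability at least $1-L^{-10}$, and we work on that event.

Put $\epsilon=\eta\log L$. We will use
\begin{equation}\label{eq:params}
 Ns^2\ge L^{2\gamma},\qquad q_{t+1}\le2L^\gamma q_t,\qquad Nq_t/L^2\ge\tfrac12L^{3\gamma/4},\qquad q_J\ge\tfrac12L^{1-\gamma/4}.
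\end{equation}
The plane region of a sector of round $t$ has area of order $L^2/q_t\ge L^{1+\gamma/4}$ and perimeter $O(L)$. Hence $|S|\asymp L^2/q_t$.

\medskip
\noindent\textbf{1. The clean images.}
Put $f(k)=F(g_0k)$, and let $f_{j,\zeta}$ be the noiseless part of $V^{(a)}_{j,\zeta}$. Poisson summation gives $\sum_{k'\in\Z^2}\psi(x-k')e^{ik'\cdot z}=e^{ix\cdot z}$ for $|z|\le\frac12$. So $F(gx)=\sum_{k'\in\Z^2}\psi(x-k')F(gk')$ for $x\in\R^2$.

For $k\in\Lambda^\circ$, the point $\zeta k$ has distance at least $\sqrt L$ from $\Z^2\setminus\Lambda$. The rapid decay of $\psi$ then gives $|f_{j,\zeta}(k)-F(g_j\zeta k)|\le1/L$. By Schur's test, the noise in $V^{(a)}_{j,\zeta}$ has covariance at most $(C/s)I$.

For fixed $g$, the vector $(F(gk))_{k\in S}$ has unit variances, and its covariance is at most $CI$ by \eqref{eq:basic}. Gaussian concentration therefore shows that all entries of $f$ and $f_{j,\zeta}$ have absolute value at most $\log L$, and that
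\begin{equation}\label{eq:unit}
 \|f\|_S^2=1+O(\epsilon^2),\qquad\|f_{j,\zeta}\|_S^2=1+O(\epsilon^2).
\end{equation}

\medskip
\noindent\textbf{2. Existence of matching images.}
Fix a sector $S$ of round $t$. Let $\alpha$ be its unit bisector and $\alpha^\perp$ a perpendicular unit vector in $\R^2$. Call $j$ \emph{good} if the uniformly distributed unit vector $u=g_0^{-1}g_je_3$ satisfies
\[
 u\cdot e_3>0,\qquad|u\cdot\alpha|\le\eta/L,\qquad|u\cdot\alpha^\perp|\le\eta q_t/L .
\]
These events are independent and have probability at least $c\eta^2q_t/L^2$. By \eqref{eq:params} and Chernoff's bound, at least $m_t$ indices are good.

Let $j$ be good. Every $k\in S$ has $|k\cdot\alpha^\perp|\le\pi L/q_t$, so $|u\cdot k|\le(1+\pi)\eta$. Write $g_0^{-1}g_j=O\zeta_*^{-1}$, where $O$ is the smallest rotation taking $e_3$ to $u$ and $\zeta_*$ is a rotation of the plane. For $k\in\R^2$ we have $|Ok-k|\le\sqrt2\,|u\cdot k|$. Hence the grid rotation $\zeta$ nearest to $\zeta_*$ satisfies $|g_j\zeta k-g_0k|\le C\eta$ on $S$. By \eqref{eq:basic}, $\|f_{j,\zeta}-f\|_S\le\epsilon$.

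\medskip
\noindent\textbf{3. Noise in the scores.}
Write $T_t=f+e_t+z_t$. On each sector of round $t$, the vector $e_t$ is the average of the retained $f_{j,\zeta_j}-f$, and $z_t$ is the average of their noise vectors. The copies that are averaged were not used in the selection, and they come from distinct images. So, given $W$, the orientations and the selections, $z_t$ is centered Gaussian on each such sector, with covariance at most $Cv_tI$, where $v_t=1/(sm_t)$. The same holds on all of $\Lambda^\circ$ for $t=0$, with $e_0=0$ and $m_0=1$.

A sector $S$ of round $t>1$ lies inside one sector of the previous round. Also, the noise in $V^{(2t-1)}_{j,\zeta}$ is independent of $T_{t-1}$, and $\|T_{t-1}\|_S^2\le C(1+v_{t-1})\log^2L$. It follows that
\begin{equation}\label{eq:score}
 \bigl|\langle T_{t-1},V^{(2t-1)}_{j,\zeta}\rangle_S-\langle f+e_{t-1},f_{j,\zeta}\rangle_S\bigr|
 \le C\log^2L\,\Bigl(\frac{1+v_{t-1}}{s|S|}\Bigr)^{1/2}.
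\end{equation}
We have $1/(s|S|)\le CL^{-\gamma}$. For $t=1$, we have $v_0/(s|S|)\le Cq_1/(sL)^2\le CL^{-\gamma}$. For $t>1$, \eqref{eq:params} gives
\[
 \frac{v_{t-1}}{s|S|}\le\frac{Cq_t}{q_{t-1}Ns^2\eta^3}\le CL^{-17\gamma/20}.
\]
So the right side of \eqref{eq:score} is at most $\epsilon^2$.

\medskip
\noindent\textbf{4. Growth of the bias.}
Put $B=\|e_{t-1}\|_S$, and for a candidate $(j,\zeta)$ put $\Delta=\|f_{j,\zeta}-f\|_S$. By \eqref{eq:unit} and \eqref{eq:score}, its score differs from
\[
 1+\langle e_{t-1},f\rangle_S-\Delta^2/2
\]
by at most $B\Delta+C\epsilon^2$. At least $m_t$ images have a candidate with $\Delta\le\epsilon$. Every retained candidate therefore satisfies $\Delta^2/2\le B\Delta+B\epsilon+C\epsilon^2$, and so $\Delta\le C(B+\epsilon)$.

Averaging gives $\|e_t\|_S\le C(\|e_{t-1}\|_S+\epsilon)$. Square this, sum over the sectors with weights $|S|$, and iterate $J$ times. We obtain $\|e_J\|_{\Lambda^\circ}\le C\epsilon$.

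By \eqref{eq:params}, $v_J\le2L^{-3\gamma/5}$, so $\|T_J-f\|^2_{\Lambda^\circ}\le C\epsilon^2$. Clipping does not increase this error. The frequencies outside $\Lambda^\circ$ form a fraction $O(L^{-1/2})$ of $\Lambda$. Since the output is bounded, the exceptional event contributes $O(sn/L)$ by Cauchy--Schwarz. Altogether $\E\|\widehat X-X_0\|^2\le C\,sn\,L^{-\gamma/10}\log^2L$, which proves the claim for large $L$.
\end{proof}

\end{document}
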